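# A short proof that segmenting preferences among additive models is NP-complete

Claude

*Autonomous unpublished manuscript*

Given anonymous strict comparisons between subsets of criteria, one may ask whether they can be shared among $K$ decision-makers, each of whom adds up positive weights. Auriau, Belahcène, Malherbe and Mousseau [1] proved this problem NP-complete for every fixed $K\ge 2$, using one reduction for $K=2$ and another for $K\ge 3$. We prove the same theorem with a single reduction from BETWEENNESS. It writes four comparisons per triple and adds $K-2$ criteria, with one further comparison for each. No auxiliary criterion is needed when $K=2$. The only estimate used in the reduction is that a power of two exceeds the sum of the preceding ones.

## 1. Introduction and motivation

An additive value model can be fitted to the comparisons of one Decision-Maker (DM) by linear programming, as in the UTA method [6]. When several DMs have contributed anonymously, the comparisons must also be divided among them. This is the *Preference Learning and Segmentation* problem of [1]. The main theorem of that paper states that its version with binary criteria and strict comparisons is NP-complete for each fixed number $K\ge 2$ of DMs. Our proof of this theorem grows out of the following example.

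**Example 1 (Two anonymous car buyers):** Two buyers give positive weights to three options $a,b,c$, and compare bundles by total weight. Between them, they have stated that

$$\{b\}\succ\{a\},\qquad \{a\}\succ\{b,c\},\qquad \{c\}\succ\{a,b\},\qquad \{b\}\succ\{c\}.$$

Each statement contradicts the next, so their authors alternate. The author of the first and third has $W(a)<W(b)<W(c)$. The author of the second and fourth has $W(a)>W(b)>W(c)$. Whichever buyer we look at, $b$ lies between $a$ and $c$.

Two DMs can thus be made to solve a classical ordering problem. Each further DM is kept occupied by one statement that contradicts all the others.

Section 2 discusses earlier proofs and the ideas we borrow from them. Section 3 defines the problem and proves the theorem, and Section 4 concludes.

## 2. Related Work and Previous Research

### 2.1. Segmentation with additive models

For $K\ge3$, the proof in [1] starts from $K$-COLORABILITY and uses three threshold criteria to encode the edge constraints. Since 2-colorability is easy, the case $K=2$ receives a second construction, from VERTEX COVER. It has nine forms of statement, and it bounds the size of the cover through a sum of weights. Later work [2] studies the identification of two additive models from anonymous answers to queries.

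We keep one device from [1]: a statement that makes a criterion $\omega$ outweigh all the others cannot share a segment with a statement that has $\omega$ only on its right-hand side. We need neither the thresholds, nor the counting argument, nor the distinction between the two cases.

### 2.2. Explaining data with several rankings

Kalai, Rubinstein and Spiegler [7] explain a choice function by several rankings, each choice being the best element of its menu in one of them. Demuynck [3] proved that deciding whether $K$ rankings suffice is NP-complete for $K\ge2$.

The closest argument to ours is due to van Iersel, Kelk, Lekić and Linz [5, Theorems 1 and 2]. They prove that it is NP-complete to cover constraints of the form "$a$ precedes both $b$ and $c$" with two linear orders. Their proof starts from BETWEENNESS and passes through an intermediate problem. The idea of using a betweenness order together with its reverse appears in their first step.

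With the standard encoding of a ranking by powers of two, recalled in Section 3.1, these hardness results carry over to additive models. We use neither result, since quoting them would only move the work elsewhere. Example 1 takes advantage of a freedom that both settings lack. Its two middle statements select different elements from the same menu, which a choice function cannot do, and its two outer statements are not ternary. Table 1 compares our construction with those of [1] and [5].

| Construction | DMs | Starting problem | Auxiliary criteria |
|---|---|---|---|
| [1, Proposition 3.1] | $K\ge3$ | $K$-COLORABILITY | $K+3$ |
| [1, Proposition 3.2] | $K=2$ | VERTEX COVER of size $t$ | $t+4$ |
| [5, Theorems 1 and 2], composed | $K=2$ | BETWEENNESS, ten statements per triple | four per triple |
| This paper | all $K\ge2$ | BETWEENNESS, four statements per triple | $K-2$ |

Table 1 | Reductions giving the hardness of segmentation.

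## 3. The segmentation problem

### 3.1. Problem setting

Let $N$ be a finite set of criteria. A *statement* has the form $A\succ B$ with $A,B\subseteq N$. A weight function $W:N\to\mathbb Q^+$ *satisfies* it when $\sum_{x\in A}W(x)>\sum_{y\in B}W(y)$. The decision problem of [1] is the following.

| | MULTIPLE DECISION-MAKER MAJORITY RULE SEGMENTATION ($K$-DM MRS) |
|---|---|
| Input: | a set $N$ of more than $K$ criteria, and a set $\mathcal P$ of statements on $N$ |
| Question: | can $\mathcal P$ be partitioned into segments $\mathcal P^1,\dots,\mathcal P^K$ so that, for each $k$, some $W_k:N\to\mathbb Q^+$ satisfies every statement of $\mathcal P^k$? |

Our statements will all have a single criterion on the left. We use two immediate facts about them.

- **From weights to order.** If $W$ satisfies $\{x\}\succ B$, then $W(x)>W(y)$ for every $y\in B$. Say that $\{x\}\succ B$ and $\{y\}\succ C$ *conflict* when $y\in B$ and $x\in C$. Conflicting statements therefore lie in different segments.
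- **From order to weights.** Given a ranking of $N$, assign the weights $1,2,4,\dots$ from bottom to top. Each criterion outweighs all the lower ones together. These weights therefore satisfy $\{x\}\succ B$ whenever $x$ is ranked above every element of $B$.

### 3.2. Problem difficulty

We start from the following problem, which Opatrny [9] proved NP-complete (see also [4, problem MS1]).

| | BETWEENNESS |
|---|---|
| Input: | a finite set $V$, and a nonempty set $T$ of ordered triples of distinct elements of $V$ |
| Question: | is there a linear order $<$ on $V$ such that each $(a,b,c)\in T$ has $a<b<c$ or $c<b<a$? |

**Proposition 3.1.** *For every fixed $K\ge2$, $K$-DM MRS is NP-complete.*

*Proof.* The partition is a certificate of membership in NP. Indeed, by scaling, a segment admits a weight function exactly when the linear inequalities $W(x)\ge1$ for $x\in N$, and $\sum_{x\in A}W(x)-\sum_{y\in B}W(y)\ge1$ for its statements $A\succ B$, have a rational solution. This can be decided in polynomial time [8].

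For hardness, let $(V,T)$ be an instance of BETWEENNESS. We build $(N,\mathcal P)$ in polynomial time.

- *Criteria:* $N:=V\cup\Omega$, where $\Omega$ is a set of $K-2$ new criteria. Since $|V|\ge3$, we have $|N|>K$.
- *Preference statements:* for each $\omega\in\Omega$, the statement $\pi_\omega:\{\omega\}\succ N\setminus\{\omega\}$, and for each $t=(a,b,c)\in T$, the four statements

$$
\begin{aligned}
\pi^t_1&:\ \{b\}\succ\{a\}\cup\Omega,\\
\pi^t_2&:\ \{a\}\succ\{b,c\}\cup\Omega,\\
\pi^t_3&:\ \{c\}\succ\{a,b\}\cup\Omega,\\
\pi^t_4&:\ \{b\}\succ\{c\}\cup\Omega.
\end{aligned}
$$

- *Claim:* $(N,\mathcal P)$ has a solution if and only if $(V,T)$ has one.

*From a segmentation to an order.* Each $\pi_\omega$ conflicts with every other statement, so it is alone in its segment. This leaves two segments for the statements of the triples. Let $W$ be the weight function of one of these two.

For each $t=(a,b,c)$, consecutive statements of $\pi^t_1,\pi^t_2,\pi^t_3,\pi^t_4$ conflict, so they alternate between the two segments. Hence either

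- $W$ satisfies $\pi^t_1$ and $\pi^t_3$, and $W(a)<W(b)<W(c)$; or
- $W$ satisfies $\pi^t_2$ and $\pi^t_4$, and $W(a)>W(b)>W(c)$.

Ordering $V$ by $W$, with ties broken arbitrarily, solves $(V,T)$.

*From an order to a segmentation.* Let $<$ solve $(V,T)$. Two DMs rank $V$ by $<$ and by its reverse, respectively, and both place $\Omega$ below $V$. For each $\omega\in\Omega$, one further DM takes any ranking with $\omega$ on top. Turn these $K$ rankings into weights as in Section 3.1.

The DM with $\omega$ on top satisfies $\pi_\omega$. For each $t=(a,b,c)$, one of the first two DMs ranks $c$ above $b$ above $a$, and so satisfies $\pi^t_1$ and $\pi^t_3$. The other ranks $a$ above $b$ above $c$, and so satisfies $\pi^t_2$ and $\pi^t_4$. Assigning each statement to a DM who satisfies it gives the partition. □

The reduction is equally valid if zero weights are allowed, since both facts of Section 3.1 still hold. Whether empty segments are allowed is also immaterial, because every solution of the constructed instance uses all $K$ segments.

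**Remark (The starting problem).** BETWEENNESS conceals no long argument. For the reader's convenience, we recall the standard reduction, which goes back to [9]. It starts from the NP-complete problem SET SPLITTING [4, problem SP4]: given sets of two or three elements, color the elements with two colors so that no set is monochromatic.

Add a point $z$. For each set $\{a,b\}$, write the triple $(a,z,b)$. For each set $\{a,b,c\}$, add a new point $m$ and write $(a,m,b)$ and $(m,z,c)$. In a valid order no set lies entirely on one side of $z$, so the two sides give a coloring. Conversely, given a coloring, place $z$ at $0$ and the elements at distinct nonzero reals whose signs are their colors. In each set $\{a,b,c\}$, one of $a,b$ has the sign opposite to that of $c$. Place $m$ at an unused position of that sign between $a$ and $b$. All triples are then satisfied.

## 4. Conclusion

One reduction establishes the NP-completeness of $K$-DM MRS for every fixed $K\ge2$. Four comparisons force two DMs to place one criterion between two others, and a single comparison occupies each remaining DM. For $K=2$, the case with the longer construction in [1], the whole reduction is Example 1 written once for each triple.
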